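# A Short Proof of a Sum of Squares Characterization in Robust Vector SOS-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns vector SOS-convex polynomial optimization problems whose objective and constraints depend affinely on parameters in nonempty spectrahedra. Under a closed characteristic cone constraint qualification, Sun, Tan and Teo characterized the robust weakly efficient solutions by a sum of squares condition and linear matrix inequalities. We give a short proof of this theorem for bounded objective uncertain sets, an assumption which their proof uses tacitly. Our proof needs one separation in dimension $n+1$, where $n$ is the number of variables, and no scalarization theorem, Farkas lemma, minimax theorem or conjugate calculus. The constraint uncertain sets may be unbounded. For unbounded objective uncertain sets, we show that the characterization can fail, and that it still holds if the worst-case objectives are finite and satisfy a closedness condition.

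**Keywords** SOS-convex polynomials · Robust vector optimization · Sum of squares conditions · Separation

**Mathematics Subject Classification** 90C22 · 90C29 · 90C46

## 1 Introduction

Convex polynomial optimization is the minimization of convex polynomials subject to convex polynomial inequalities. Among convex polynomials, the SOS-convex ones [9] are those whose convexity has a sum of squares certificate. They form a proper subclass [1, 2], and the corresponding optimization problems have exact semidefinite relaxations under the Slater condition [13].

When the coefficients are uncertain, robust optimization [3] imposes the constraints in all scenarios and evaluates each objective in its worst scenario. Sum of squares conditions are known for several such models. In [11], robust solutions are characterized for a single objective without uncertainty, under a normal cone condition which postulates multipliers for every normal vector of the feasible set. In [4], an objective given as a supremum over a compact set is treated under the Slater condition, by Lagrangian duality and a minimax theorem. Vector problems are studied in [5] for uncertain constraints and in [6] for quadratic data. Recently, properly efficient solutions of a two-stage model were characterized in [12] under the Slater condition, by scalarization, a theorem of the alternative and a minimax theorem.

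Sun, Tan and Teo [15, Theorem 3.1] allow spectrahedral uncertainty in both the objective and the constraints, and assume the characteristic cone constraint qualification of [10] in place of the Slater condition. Their proof of necessity rests on three imported results: a scalarization theorem, a robust Farkas lemma, and a formula for the conjugate of a maximum function. Each has a separation or minimax argument behind it.

The purpose of this paper is to replace these three steps by one elementary step. The tangents at the solution of all the normalized objective scenarios generate a compact convex set of affine functions. The constraint qualification says that the affine minorants of the weighted constraints form a closed convex cone. If the negative of the first set missed the cone, a separating functional would give a feasible direction that improves every objective. A common point supplies all the weights, scenarios and multipliers at once.

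One hypothesis needs comment. The statement in [15] does not say that the uncertain sets are bounded, but its proof uses this (Remark 3.2). Without any such assumption the statement is false (Example 4.1). We prove it for bounded objective uncertain sets and arbitrary nonempty constraint spectrahedra, which covers every case that the proof in [15] covers. We then extend it to unbounded objective uncertain sets for which the worst-case objectives are finite and the conjugate formula used in [15] holds for each objective.

The ingredients have precedents. Separating linearized data is the classical way to obtain multipliers; for convex semi-infinite problems and closed characteristic cones, see [7, 8]. The passage from a nonnegative Lagrangian to a sum of squares is that of [9, Lemma 8] and [11, 13], and we read it off the definition as in [4]. The change of variables that produces the linear matrix inequalities is that of [4, 5, 15]. Our contribution is the reduction to the single separation in Lemma 3.1, together with the results of Sect. 4.

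Section 2 fixes the notation and the problem. Section 3 contains the whole proof of the characterization. Section 4, on which that proof does not depend, treats unbounded objective uncertain sets.

## 2 Preliminaries

We write $\mathbb R[x]_d$ for the finite-dimensional space of real polynomials on $\mathbb R^n$ of degree at most $d$, and $\Sigma_d^2[x]$ for the sums of squares in it. Thus $\mathbb R[x]_1$ is the $(n+1)$-dimensional space of affine functions. Inequalities between functions are understood pointwise on $\mathbb R^n$. The symbols co and cl denote convex hull and closure, and $M\succeq0$ means that the symmetric matrix $M$ is positive semidefinite.

The conjugate of $q:\mathbb R^n\to\mathbb R$ is $q^*(\xi):=\sup_x\{\xi^\top x-q(x)\}$. By definition,

$$(\xi,\eta)\in\operatorname{epi}q^*\iff \xi^\top x-\eta\le q(x)\ \text{ for all }x\in\mathbb R^n. \tag{1}$$

We use the strong separation theorem in the following form.

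**Lemma 2.1** [14, Corollary 11.4.2] *In a finite-dimensional real vector space, let $K$ be a nonempty closed convex cone and let $D$ be a nonempty compact convex set disjoint from $K$. Then there are a linear functional $L$ and $\delta>0$ such that $L\le0$ on $K$ and $L\ge\delta$ on $D$.*

The tangent of a polynomial $q$ at $y\in\mathbb R^n$ is the affine function
$$T_yq(x):=q(y)+\nabla q(y)^\top(x-y).$$
It depends linearly on $q$.

**Definition 2.1** [2, 9] A polynomial $q$ is *SOS-convex* if $q(x)-T_yq(x)$ is a sum of squares of polynomials in $(x,y)$.

Constants are SOS-convex, and so are nonnegative combinations of SOS-convex polynomials. Fixing $y$ in the definition shows that, for SOS-convex $q$,

$$q-T_yq\ \text{ is a sum of squares in }x;\ \text{ in particular, }\ T_yq\le q. \tag{2}$$

Now let $A_i^r$ and $B_j^l$ be symmetric matrices. For $i=1,\dots,p$ and $j=1,\dots,m$, consider the nonempty spectrahedra

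$$\mathcal U_i:=\Big\{u_i\in\mathbb R^s \,\Big|\, A_i^0+\sum_{r=1}^s u_i^rA_i^r\succeq0\Big\},\qquad \mathcal V_j:=\Big\{v_j\in\mathbb R^k \,\Big|\, B_j^0+\sum_{l=1}^k v_j^lB_j^l\succeq0\Big\}.$$

These sets are closed and convex. Given $f_i^r,g_j^l\in\mathbb R[x]_d$, put

$$f_i(x,u_i):=f_i^0(x)+\sum_{r=1}^su_i^rf_i^r(x),\qquad g_j(x,v_j):=g_j^0(x)+\sum_{l=1}^kv_j^lg_j^l(x).$$

We assume that $f_i(\cdot,u_i)$ and $g_j(\cdot,v_j)$ are SOS-convex for all $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$. The uncertain problem is

$$\text{(UP)}\qquad\min_{x\in\mathbb R^n}\big\{(f_1(x,u_1),\dots,f_p(x,u_p))\mid g_j(x,v_j)\le0,\ j=1,\dots,m\big\}.$$

Its robust feasible set and worst-case objectives are

$$\mathcal F:=\{x\in\mathbb R^n\mid g_j(x,v_j)\le0,\ \forall v_j\in\mathcal V_j,\ j=1,\dots,m\},\qquad F_i(x):=\sup_{u_i\in\mathcal U_i}f_i(x,u_i).$$

Throughout, each $F_i$ is assumed finite on $\mathbb R^n$. If $\mathcal U_i$ is bounded, this is automatic and the supremum is a maximum.

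**Definition 2.2** A point $\bar x\in\mathcal F$ is a *robust weakly efficient solution* of (UP) if no $x\in\mathcal F$ satisfies $F_i(x)<F_i(\bar x)$ for all $i=1,\dots,p$.

## 3 Robust Optimality Conditions

In this section, we prove the characterization. We first collect the weighted constraints in the set

$$\mathcal G:=\Big\{\sum_{j=1}^m\lambda_j^0g_j(\cdot,v_j)\,\Big|\,\lambda_j^0\ge0,\ v_j\in\mathcal V_j\Big\}.$$

Its members are SOS-convex, and $x\in\mathcal F$ if and only if $g(x)\le0$ for all $g\in\mathcal G$.

**Definition 3.1** [10] The *robust-type characteristic cone constraint qualification* (RCCCQ) holds if $\bigcup_{g\in\mathcal G}\operatorname{epi}g^*$ is a closed convex cone.

**Remark 3.1** By (1), the (RCCCQ) says exactly that
$$\mathcal K:=\{\varphi\in\mathbb R[x]_1\mid \varphi\le g\text{ for some }g\in\mathcal G\}$$
is a closed convex cone.

The next lemma is the only place where the (RCCCQ) is used.

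**Lemma 3.1** *Assume the* (RCCCQ) *and let $\bar x\in\mathcal F$. Let $\mathcal H\subseteq\mathbb R[x]_d$ be a nonempty compact convex set such that*

(a) *$h(\bar x)\le0$ for all $h\in\mathcal H$;*

(b) *for each $x\in\mathcal F$ near $\bar x$, there is $h\in\mathcal H$ with $h(x)\ge0$.*

*Then $T_{\bar x}h+g\ge0$ for some $h\in\mathcal H$ and $g\in\mathcal G$.*

*Proof* Suppose not. Then the compact convex set $\{-T_{\bar x}h\mid h\in\mathcal H\}$ is disjoint from $\mathcal K$. Lemma 2.1 gives a linear functional $L$ on $\mathbb R[x]_1$ and $\delta>0$ with

$$L(\varphi)\le0\quad(\varphi\in\mathcal K),\qquad L(T_{\bar x}h)\le-\delta\quad(h\in\mathcal H).$$

An affine function is determined by its value at $\bar x$ and its gradient, so $L(\varphi)=\tau\varphi(\bar x)+z^\top\nabla\varphi$ for some $\tau\in\mathbb R$ and $z\in\mathbb R^n$. Put $x_t:=\bar x+tz$, where $0<t\le1$ and $t\tau\le1$. Every affine $\varphi$ with $\varphi(\bar x)\le0$ satisfies

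$$\varphi(x_t)=(1-t\tau)\varphi(\bar x)+tL(\varphi)\le tL(\varphi). \tag{3}$$

For $g\in\mathcal G$, take $\varphi:=T_{x_t}g$. By (2), $\varphi\in\mathcal K$ and $\varphi(\bar x)\le g(\bar x)\le0$. Hence (3) gives $g(x_t)=\varphi(x_t)\le0$. Thus $x_t\in\mathcal F$.

For $h\in\mathcal H$, take $\varphi:=T_{\bar x}h$, which (a) allows. Taylor's formula and (3) give

$$h(x_t)\le T_{\bar x}h(x_t)+Ct^2\le-\delta t+Ct^2,$$

where $C$ is independent of $h$ and $t$ because the members of $\mathcal H$ have bounded coefficients. For small $t$ the right-hand side is negative, which contradicts (b). □

We can now prove [15, Theorem 3.1].

**Theorem 3.1** *Let $\mathcal U_1,\dots,\mathcal U_p$ be bounded and assume the* (RCCCQ). *Then $\bar x\in\mathcal F$ is a robust weakly efficient solution of* (UP) *if and only if there exist $\alpha_i^0\ge0$ with $\sum_{i=1}^p\alpha_i^0=1$, $\lambda_j^0\ge0$, and $\alpha_i^r,\lambda_j^l\in\mathbb R$ $(1\le r\le s,\ 1\le l\le k)$ such that*

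$$\sum_{i=1}^p\Big(\alpha_i^0f_i^0+\sum_{r=1}^s\alpha_i^rf_i^r\Big)+\sum_{j=1}^m\Big(\lambda_j^0g_j^0+\sum_{l=1}^k\lambda_j^lg_j^l\Big)-\sum_{i=1}^p\alpha_i^0F_i(\bar x)\in\Sigma_d^2[x] \tag{4}$$

*and, for all $i$ and $j$,*

$$\alpha_i^0A_i^0+\sum_{r=1}^s\alpha_i^rA_i^r\succeq0,\qquad\lambda_j^0B_j^0+\sum_{l=1}^k\lambda_j^lB_j^l\succeq0. \tag{5}$$

*Proof* ($\Rightarrow$) The sets

$$\mathcal P_i:=\{f_i(\cdot,u_i)-F_i(\bar x)\mid u_i\in\mathcal U_i\} \tag{6}$$

are affine images of compact convex sets. So $\mathcal H:=\operatorname{co}(\mathcal P_1\cup\dots\cup\mathcal P_p)$ is compact, and its members are the convex combinations $\sum_i\alpha_i^0h_i$ with $h_i\in\mathcal P_i$. Condition (a) holds by the definition of $F_i$. Condition (b) holds because each $x\in\mathcal F$ has $F_i(x)\ge F_i(\bar x)$ for some $i$.

Take $h$ and $g$ from Lemma 3.1. Since $h\ge T_{\bar x}h$, the polynomial $\sigma:=h+g$ is nonnegative. Written out,

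$$\sigma=\sum_{i=1}^p\alpha_i^0\big(f_i(\cdot,u_i)-F_i(\bar x)\big)+\sum_{j=1}^m\lambda_j^0g_j(\cdot,v_j)\ge0 \tag{7}$$

with $u_i\in\mathcal U_i$ and $v_j\in\mathcal V_j$. Every term is nonpositive at $\bar x$, so $\bar x$ minimizes $\sigma$ with value $0$. Hence $T_{\bar x}\sigma=0$, and (2) gives $\sigma\in\Sigma_d^2[x]$. With $\alpha_i^r:=\alpha_i^0u_i^r$ and $\lambda_j^l:=\lambda_j^0v_j^l$, this is (4). Multiplying the inequalities defining $\mathcal U_i$ and $\mathcal V_j$ by $\alpha_i^0$ and $\lambda_j^0$ gives (5).

($\Leftarrow$) Let $x\in\mathcal F$, $\hat u_i\in\mathcal U_i$ and $\varepsilon>0$. By (5), the point $\big((\alpha_i^1,\dots,\alpha_i^s)+\varepsilon\hat u_i\big)/(\alpha_i^0+\varepsilon)$ lies in $\mathcal U_i$. Therefore

$$\alpha_i^0f_i^0(x)+\sum_{r=1}^s\alpha_i^rf_i^r(x)+\varepsilon f_i(x,\hat u_i)\le(\alpha_i^0+\varepsilon)F_i(x).$$

Letting $\varepsilon\downarrow0$ shows that the $i$th objective bracket in (4) is at most $\alpha_i^0F_i(x)$ at $x$. The same argument with $\mathcal V_j$ shows that each constraint bracket is at most $0$ at $x$. Evaluating (4) at $x$ thus gives
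$$\sum_{i=1}^p\alpha_i^0\big(F_i(x)-F_i(\bar x)\big)\ge0,$$
so $F_i(x)\ge F_i(\bar x)$ for some $i$. □

**Remark 3.2** The proof in [15] uses that (5) and $\alpha_i^0=0$ force $\alpha_i^1=\dots=\alpha_i^s=0$, and likewise for $\lambda_j^l$. This says that $\mathcal U_i$ and $\mathcal V_j$ have no nonzero recession direction, that is, that they are bounded. The proof above never needs the sets $\mathcal V_j$ to be bounded, and it uses the boundedness of the sets $\mathcal U_i$ only to reach (7). In particular, the implication ($\Leftarrow$) needs neither boundedness nor the (RCCCQ).

## 4 Unbounded Uncertain Sets

In this section, we examine the boundedness assumption in Theorem 3.1. The following example shows that it cannot simply be deleted, even when every supremum $F_i(x)$ is attained and the Slater condition holds.

**Example 4.1** Let $n=p=m=k=1$ and $s=4$. Consider the spectrahedron

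$$\mathcal U_1:=\left\{(a,b,c,e)\in\mathbb R^4\ \middle|\ c\le a\le1,\ \begin{pmatrix}b&c\\c&1\end{pmatrix}\succeq0,\ \begin{pmatrix}a-2c&1\\1&e\end{pmatrix}\succeq0\right\}.$$

Let $f_1(x,(a,b,c,e)):=ax-b$, $\mathcal V_1:=[-1,1]$ and $g_1:\equiv-1$. Then $\mathcal F=\mathbb R$ and $\mathcal K$ consists of the nonpositive constants, so the (RCCCQ) holds.

For $x\ge0$, we have $ax-b\le x$ on $\mathcal U_1$, with equality at $(1,0,0,1)$. For $x<0$, we have $ax-b\le cx-c^2\le x^2/4$ on $\mathcal U_1$, with equality at $(x/2,\,x^2/4,\,x/2,\,-2/x)$. Both points lie in $\mathcal U_1$. Hence the supremum is always attained, and $F_1\ge0=F_1(0)$. So $\bar x:=0$ is a robust weakly efficient solution.

Suppose that (4) and (5) hold at $\bar x$. Since $\alpha_1^0=1$, there are $(a,b,c,e)\in\mathcal U_1$ and $\lambda_1^0\ge0$ with $ax-b-\lambda_1^0\ge0$ for all $x$. As $b\ge c^2$, this forces $a=b=c=0$. The second matrix defining $\mathcal U_1$ then has determinant $-1$, a contradiction.

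The obstruction in this example is a lack of closedness. Once it is excluded, Lemma 3.1 applies again. Condition (ii) below is formula (9) of [15] for a single objective. Condition (i) holds, for instance, for every polyhedral $\mathcal U_i$.

**Theorem 4.1** *Assume the* (RCCCQ). *Suppose that, for each $i$, the function $F_i$ is finite on $\mathbb R^n$ and at least one of the following holds:*

(i) *$\{f_i(\cdot,u_i)\mid u_i\in\mathcal U_i\}$ is closed in $\mathbb R[x]_d$;*

(ii) *$\operatorname{epi}F_i^*=\bigcup_{u_i\in\mathcal U_i}\operatorname{epi}f_i(\cdot,u_i)^*$.*

*Then the equivalence in Theorem 3.1 holds, whether or not the sets $\mathcal U_i$ are bounded.*

*Proof* By Remark 3.2, it suffices to obtain (7) for a robust weakly efficient solution $\bar x$. With $\mathcal P_i$ as in (6), put
$$\mathcal Q_i:=\{q\in\mathcal P_i\mid q(\bar x)\ge-1\}.$$
This set is nonempty and convex. The finite convex functions $F_i-F_i(\bar x)$ are continuous, so they have a common upper bound $M\ge0$ on the closed unit ball around $\bar x$. For $q\in\mathcal Q_i$ and $x$ in that ball, convexity gives

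$$M\ge q(x)\ge2q(\bar x)-q(2\bar x-x)\ge-2-M.$$

The supremum of $|q|$ over the ball is a norm on $\mathbb R[x]_d$, so $\mathcal Q_i$ is bounded. Hence $\mathcal H:=\operatorname{co}\bigcup_i\operatorname{cl}\mathcal Q_i$ is compact and convex, and it satisfies (a).

To check (b), let $x\in\mathcal F$ with $t:=\|x-\bar x\|\le1/(2M+2)$, and choose $i$ with $F_i(x)\ge F_i(\bar x)$. By convexity, each $q\in\mathcal P_i\setminus\mathcal Q_i$ satisfies $q(x)\le-(1-t)+tM\le-1/2$. So the nonnegative supremum of $q(x)$ over $\mathcal P_i$ equals the supremum over $\mathcal Q_i$, and it is attained on $\operatorname{cl}\mathcal Q_i$.

Lemma 3.1 now gives convex weights $\alpha_i^0$, polynomials $h_i\in\operatorname{cl}\mathcal Q_i$ and $g\in\mathcal G$ with $\sum_i\alpha_i^0T_{\bar x}h_i+g\ge0$. Passing to limits from $\mathcal Q_i$ gives $T_{\bar x}h_i\le h_i\le F_i-F_i(\bar x)$. Consequently, there is $u_i\in\mathcal U_i$ with

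$$T_{\bar x}h_i\le f_i(\cdot,u_i)-F_i(\bar x).$$

Under (i) this holds because $h_i\in\mathcal P_i$, and under (ii) it follows from (1). Thus (7) holds. □

## 5 Conclusions

For bounded objective uncertain sets and under the (RCCCQ), the sum of squares characterization of Sun, Tan and Teo follows from one separation in the space of affine functions, Taylor's formula and the definition of SOS-convexity. The constraint uncertain sets need not be bounded. For unbounded objective uncertain sets the characterization can fail, but it remains valid when the worst-case objectives are finite and satisfy either condition of Theorem 4.1.

Lemma 3.1 uses neither the spectrahedral form of the uncertain sets nor the sum of squares structure. It would be of interest to see whether it allows the Slater condition to be weakened in two-stage models such as that of [12].
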